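# Instance-optimal estimation of Gaussian mixtures via tilted moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixing distribution of a $k$-component Gaussian location mixture can be estimated in Wasserstein distance at the worst-case rate $n^{-1/(4k-2)}$, and faster under separation conditions. The difficulty of a particular mixture, however, depends on all of its gaps and weights at once, and $k$ is rarely known.

This paper constructs one moment estimator that is optimal at every mixing distribution on a bounded interval. It is not given $k$, which may grow with $n$ or be infinite. Yet its error is at most twice the two-point lower-bound modulus of the $k$-component model, after a constant factor in sample size that depends on neither $k$, $n$ nor the mixture. The number of atoms it returns is optimal in the same sense. The method tilts the moments by a weight obtained from an extremal problem in Bargmann–Fock space, and then applies a perturbed Gauss quadrature. We also prove that the guarantee for the mixing distribution is impossible in every dimension $d\ge2$.

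## 1 Introduction

### 1.1 Gaussian mixture model

Let $X_1,\dots,X_n$ be independent with density $f_\nu=\nu*\phi$, where $\phi$ is the standard normal density. The mixing distribution $\nu$ is supported on $[-M,M]$ for a given $M\ge1$ and is otherwise arbitrary. The loss is the 1-Wasserstein distance $W_1$.

Wu and Yang [WY20] showed that their denoised method of moments (DMM) is minimax optimal over $k$-atomic distributions for fixed $k$, over subclasses with separated clusters, and over all distributions on $[-M,M]$. They argued that estimation should need no separation, and that the data should reveal the number of components. We study the strongest form of this program. Can one estimator, told nothing about $\nu$, be optimal at every $\nu$?

Let $\mathcal P_k$ be the set of distributions on $[-13M,13M]$ with at most $k$ atoms, and let $\mathcal P_\infty$ be the set of all distributions on that interval. Put $\chi^2(\mu,\nu)=\int (f_\mu-f_\nu)^2/f_\nu$. The *local modulus* and the *effective order* at $\nu$ are
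$$
\omega_k(\nu,t)=\max\{W_1(\mu,\nu):\mu\in\mathcal P_k,\ \chi(\mu,\nu)\le t\},\qquad
k^*(\nu,t)=\min\{k:\chi(\mu,\nu)\le t\text{ for some }\mu\in\mathcal P_k\}.
$$
The quantity $\omega_k(\nu,n^{-1/2})$ is a lower bound even for an oracle that knows $k$ and knows that the truth is either $\nu$ or one specified alternative (Proposition 5).

### 1.2 Limitations of existing approaches

For fixed $k$, a proper density estimate gives the error bound $\omega_k(\nu,C_k/\sqrt n)$ [WY20, Theorem 3]. Three obstacles stand in the way of a constant free of $k$.

- *Dimension.* Density estimation pays for every parameter. Its minimax squared Hellinger risk over all $\nu$ is of order $\log n/(n\log\log n)$ [CW26].
- *Weighting.* Hermite moment estimates are tuned to $N(0,1)$. The usual bounds relating moments of order $2k$ to $\chi$ lose factors of size $e^{C\sqrt k}$.
- *Resonance.* Distributions that are statistically alike can have very different Wasserstein geometry, as the next example shows.

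**Example.** The two-point law with mean $0$, variance $v$ and third moment $bv$ is at distance $2v/\sqrt{b^2+4v}$ from $\delta_0$. For $v=n^{-1/2}$, no two values $b\in[-1,1]$ can be distinguished consistently. The distance is of order $n^{-1/2}$ for most $b$, but of order $n^{-1/4}$ at $b=0$. In a mixture of high order, such a resonance can occur at many atoms simultaneously.

### 1.3 Main results

**Theorem 1 (Instance optimality).** *For every $M\ge1$ and $\delta\in(0,1)$ there are a constant $C=C(M,\delta)$ and an estimator $\hat\nu$, depending only on the sample, $M$ and $\delta$, with the following property. For every $n$, every $k\in\mathbb N\cup\{\infty\}$, and every $\nu\in\mathcal P_k$ supported on $[-M,M]$, with probability at least $1-\delta$,*
$$
W_1(\hat\nu,\nu)\le 2\,\omega_k\big(\nu,C/\sqrt n\big).
$$

Thus estimating the whole mixing distribution, with its order unknown, is no harder than one binary test with the order known.

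**Theorem 2 (Order of the mixture).** *On the same event, the number $\hat k$ of atoms of $\hat\nu$ satisfies*
$$
k^*(\nu,C/\sqrt n)\le\hat k\le k^*(\nu,1/\sqrt n)\le k .
$$

In particular, "at most $k$ components" can be tested against "$\chi$-distance more than $C/\sqrt n$ from every $k$-mixture", with $C$ free of $k$.

Every bound on the modulus is now a guarantee for this one estimator. Since $|m_l(\mu)-m_l(\nu)|\le\chi(\mu,\nu)\sqrt{l!}\,e^{M\sqrt l}$ (Section 2.3), the moment comparison theorems of [WY20] give the following rates, none of which requires prior knowledge of the case at hand.

| Mixing distribution | Error |
|---|---|
| $k$ atoms | $O(k^{3/2}n^{-1/(4k-2)})$ |
| $k$ atoms in $k_0$ clusters ($k$, separation and minimal cluster weight fixed) | $O(n^{-1/(4(k-k_0)+2)})$ |
| $\nu\propto\sum_{i\ge1}e^{-i^2}\delta_{1/i}$ | $n^{-1/4+o(1)}$ |
| arbitrary | $O(\log\log n/\log n)$ |

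For the third row, apply [WY20, Proposition 5] to the first $\lceil\sqrt{\log n}\rceil$ atoms.

Theorem 1 is special to the line. In $\mathbb R^d$, define $\omega_k$ in the same way, with alternatives supported in the ball of radius $13$.

**Theorem 3 (Multiple dimensions).** *Let $d\ge2$ and $C\ge1$. There is a $k$ such that, for all large $n$ and every estimator $\hat\nu$, some $k$-atomic $\nu$ in the unit ball satisfies*
$$
\mathbb P_\nu\big[W_1(\hat\nu,\nu)>C\,\omega_k(\nu,C/\sqrt n)\big]\ge1/2 .
$$

### 1.4 Related work

**Finite mixtures.** Local minimax rates for fixed $k$ go back to [Che95, HK18], and [DWYZ23] treats high dimensions. Refinements in terms of separation appear in [HMLM25, NLRH26]. These results concern a known order, or a known bound on it. For bounded $k$, Theorem 1 follows easily from a proper density estimate of the smallest adequate order. Its content is the uniformity in $k$, up to and including $k=\infty$. Order estimation through Hankel matrices originates in [Lin89, DG97]; see [GN26] for minimax results under separation.

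**Nonparametric estimators.** Minimax Wasserstein deconvolution is studied in [DM13]. At finitely supported $\nu$, the nonparametric maximum likelihood estimator has parametric density risk and $W_2$ error $O(n^{-1/4})$, with constants depending on the order or on $\nu$ [ZV26]; see also [HSW26].

**Two-point bounds.** Le Cam's method gives the worst-case risk for linear functionals over convex models [DL91, PW19]. The instance-wise benchmark is taken from [CL15]; its attainability for location estimation is studied in [CV25]. In our problem the target is a whole distribution and the model $\mathcal P_k$ is not convex.

**Techniques.** Our pilot estimator is a DMM, and reweighting moments after a pilot is the idea of two-step GMM [Han82]. The sign pattern of divided differences used in Proposition 2 is the one behind the lattice-path formula of [WY20].

### 1.5 Notation

We write $\mu(f)=\int f\,d\mu$ and $m_l(\mu)=\mu(u^l)$. The *node polynomial* of a discrete measure is the monic polynomial whose zeros are its atoms. Positive constants $c,C$ may change from line to line. They depend only on $M$ in Section 3, and on $M$ and $\delta$ in Section 4. We write $a\asymp b$ for $cb\le a\le Cb$.

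The estimator moves the origin to a point of $[-M,M]$. After this shift, $\nu$ is supported on $I=[-M_0,M_0]$ with $M_0=2M$. All alternatives we construct lie in $J=[-6M_0,6M_0]$, and hence in the original interval $[-13M,13M]$. For a signed measure $\Delta$ on $J$, let
$$\|\Delta\|_{\rm BL}=\sup\{\Delta(\psi):\psi\in C^1(J),\ |\psi|\le1,\ |\psi'|\le1\}.$$

### 1.6 Organization

Section 2 collects classical facts, and Section 3 states the moment comparison theorems. Section 4 describes the estimator and proves Theorems 1 and 2. Lower bounds are in Section 5, limitations in Section 6, and the remaining proofs in Section 7.

## 2 Preliminaries

### 2.1 Orthogonal polynomials and Gauss quadrature

The following facts are classical [Akh65, Gau04]. Let $L$ be a real linear functional with $L(q^2)>0$ for all nonzero real polynomials $q$ of degree less than $j$. For $l\le j$, the monic orthogonal polynomial $\pi_l$ minimizes $L(q^2)$ over monic $q$ of degree $l$. Call the minimum $h_l$, and put $p_l=\pi_l/\sqrt{h_l}$ when $h_l>0$.

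The $j\times j$ Jacobi matrix has diagonal entries $b_l=L(up_l^2)$, $0\le l<j$, off-diagonal entries $\sqrt{h_l/h_{l-1}}$, and characteristic polynomial $\pi_j$. Replace its last diagonal entry by $b$. The resulting spectral measure, scaled to mass $L(1)$, is a positive $j$-atomic measure $Q^b=\sum_iw_i\delta_{x_i}$. Its node polynomial $P$ has zeros that strictly interlace those of $\pi_{j-1}$. Moreover,
$$
w_i=\frac{h_{j-1}}{\pi_{j-1}(x_i)P'(x_i)},\qquad (Q^b-L)(q)=(b-b_{j-1})\,h_{j-1}\,q_{2j-1}\quad(\deg q<2j),\tag{1}
$$
where $q_l$ is the coefficient of $u^l$ in $q$. The choice $b=b_{j-1}$ gives the Gauss quadrature.

**Lemma 1.** *Let $L$ be a positive measure on $[-a,a]$ with at least $l$ support points, and let $|z|\ge3a$.*

1. *If $l\ge1$, then $h_l\le a^2h_{l-1}$ and $\frac23|z|\le|\pi_l(z)/\pi_{l-1}(z)|\le2|z|$.*
2. *If $h_l>0$, then $|q(z)|^2\le2L(q^2)|\pi_l(z)|^2/h_l$ for real $q$ of degree at most $l$.*
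3. *If $q$ is real and monic of degree $l$ with $L(q^2)\le Bh_l$, then $|q(z)/\pi_l(z)-1|\le3a\sqrt B/|z|$. In particular, the sums of the zeros of $q$ and of $\pi_l$ differ by at most $3a\sqrt B$.*

*Proof.* We have $h_l\le L(u^2\pi_{l-1}^2)$. By interlacing, $\pi_{l-1}/\pi_l$ is the Stieltjes transform of a probability measure on $[-a,a]$. This proves part 1, which gives $|p_{i+1}(z)|\ge2|p_i(z)|$. Part 2 follows by expanding $q$ in the $p_i$. For part 3, apply part 2 to $q-\pi_l$, using $L((q-\pi_l)^2)\le Ba^2h_{l-1}$. ∎

### 2.2 Divided differences

For monic $P$, let $f[P]$ be the divided difference of $f$ at the zeros of $P$. For analytic $f$ it equals $\frac1{2\pi i}\oint f/P$. If $L$ is a measure and $Q$ is its $j$-point Gauss quadrature, then
$$
L(f)-Q(f)=\int f[(z-u)\pi_j^2]\;\pi_j(u)^2\,L(du).\tag{2}
$$

Let $\Delta$ be a signed measure supported on the zeros of $P$. Its Stieltjes transform $\int(z-u)^{-1}\Delta(du)$ equals $A/P$ for a polynomial $A$ with $\deg A<\deg P$. We call $A$ the *numerator* of $\Delta$. It satisfies
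$$
\Delta(f)=(Af)[P],\qquad A(z)=\int\frac{P(z)-P(u)}{z-u}\,\Delta(du).\tag{3}
$$
Define $\langle f\rangle_{j,\rho}=\rho^{-2j}\max_{|z|=\rho}|f(z)|$. The next lemma is immediate from (3).

**Lemma 2.** *Suppose $\deg P=2j$ and $|P(z)|\asymp|z|^{2j}$ for $|z|\ge\rho/2$. If $|\Delta(q)|\le\eta\langle q\rangle_{j,\rho}$ for all complex $q$ of degree less than $2j$, then $|A|\le C\eta/\rho$ on $|z|\le\rho/2$. Moreover, $|\Delta(f)|\le C\eta\langle f\rangle_{j,\rho/2}$ for every $f$ analytic on that disc.*

### 2.3 Hermite polynomials and the Bargmann isometry

The Hermite polynomials satisfy $H_l*\phi=u^l$, $H_l(a+x)=\sum_i\binom lia^iH_{l-i}(x)$ and $|H_l(0)|\le\sqrt{l!}$. The elementary inequality
$$
\sum_i\binom li t^i\sqrt{(l-i)!}\le\sqrt{l!}\,e^{t\sqrt l}\qquad(t\ge0)\tag{4}
$$
therefore gives $|H_l(x)|\le\sqrt{l!}\,e^{|x|\sqrt l}$ and $\|H_l\|_{L^2(f_{\delta_a})}\le\sqrt{l!}\,e^{|a|\sqrt l}$.

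For a distribution $\lambda$ on $I$ and an entire function $F$, define
$$
\|F\|^2=\int_{\mathbb C}|F|^2W,\qquad W(z)=\frac1\pi\int e^{-|z-a|^2}\lambda(da).
$$
Averaging Bargmann's isometry and pointwise bound [Bar61] over $a\sim\lambda$ gives
$$
\|g*\phi\|=\|g\|_{L^2(f_\lambda)},\qquad |F(z)|\le e^{(|z|+M_0)^2/2}\|F\|,\qquad\|z^l\|\le\sqrt{l!}\,e^{M_0\sqrt l}.\tag{5}
$$
For a polynomial $F=\sum_l a_lu^l$ we write $F^\circ=\sum_l a_lH_l$. Then $F^\circ(X_1)$ is unbiased for $\nu(F)$.

## 3 Moment comparison theorems

We first construct the tilt. Let $j_1$ and $c_0$ be constants depending on $M$. For $j\ge j_1$, let $G_j$ minimize $\|z^{2j}G\|$ over real polynomials $G$ of degree at most $(2j)^3$ with $G(0)=1$. For $j<j_1$, let $G_j=1$. Put
$$
v_j=\|z^{2j}G_j\|,\qquad r_j=c_0\sqrt{\max(j,j_1)} .
$$
Informally, the next result says that the tilted moment $\nu(u^{2j}G_j)$ can be estimated as accurately as it can be tested.

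**Proposition 1 (Tilted moments and $\chi^2$).** *The constants $j_1,c_0$ can be chosen so that $r_j\ge24M_0$ and the following hold for every $\lambda$ on $I$ and every $j\ge0$. Write $m=2j$, $r=r_j$ and $G=G_j$.*

- *(a) $v_{j+1}\asymp(j+1)v_j$ and $|\log(v_j/\sqrt{m!})|\le C\sqrt{j+1}$.*
- *(b) $\|z^lG\|\le C(4r)^{l-m}v_j$ for $0\le l\le m$.*
- *(c) There is a function $R$, analytic on $|z|\le2r$ and real on the real axis, with $|GR-1|\le\frac12$ and $|\log R(z)|\le C|z|$ on that disc. In particular $G\asymp R\asymp1$ and $|R'|\le C$ on $J$.*
- *(d) Let $\max(m-8,0)\le l\le m$. Let $P$ be monic of degree $l+1$, with zeros in $J$ and $|P(z)|\ge|z|^{l+1}/B$ for $|z|\ge r$. Then, for every entire $F$,*
$$|(RF)[P]|\le CB\,r^{m-l}\|F\|/v_j .$$

For a positive measure $Q=\sum_{i=1}^jw_i\delta_{x_i}$ with $j\ge2$ and node polynomial $P$, define
$$
d_i=\min_{l\ne i}|x_i-x_l|,\qquad \operatorname{res}(Q)=\min_i\,w_iP'(x_i)^2d_i .
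$$
The *resolution* $\operatorname{res}(Q)$ is small at a resonance. We call a positive $j$-atomic measure on $J$ *near* $Q$ if it has one atom within $d_i/(10j)$ of each $x_i$.

**Proposition 2 (Two-sided comparison).** *For each $Q$ there is a number $\Phi>0$ with the following property. Let $Q',Q''$ be near $Q$, and let $A$ be the numerator of $Q'-Q''$ with respect to the product of their node polynomials. Then*
$$\|Q'-Q''\|_{\rm BL}\le C\Phi\max_J(|A|+|A'|).$$
*If $A$ is constant, then also $\|Q'-Q''\|_{\rm BL}\ge c\Phi|A|$.*

**Proposition 3 (Perturbing the moments).** *Fix $\rho\ge12M_0$; the constants here also depend on $\rho$. Let $Q$ be supported on $[-5M_0,5M_0]$. Let $s$ be analytic on $|z|\ge\rho$, real on the real axis and zero at infinity. Suppose that on $|z|=\rho$,*
$$|sP^2|\le\eta\le c\operatorname{res}(Q)/j .$$
*Then there is a $Q'$ near $Q$ such that the Stieltjes transform of $Q'-Q$ is $s+O(z^{-2j-1})$. The numerator $A$ of $Q'-Q$ satisfies $|A|+|A'|\le C\eta$ on $J$. The node polynomial of $Q'$ is comparable in modulus to $P$ on $|z|\ge\rho$.*

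**Proposition 4 (Avoiding resonance).** *In the setting of (1) with $j\ge2$, every interval of length $2\beta$ contains a $b$ with $\operatorname{res}(Q^b)\ge h_{j-1}\beta/(40j^2)$.*

## 4 Estimator and statistical guarantees

### 4.1 The estimator

Split the data into two samples of size $\lfloor n/2\rfloor$, and put $\epsilon=\lfloor n/2\rfloor^{-1/2}$. Write $\langle q\rangle_j=\langle q\rangle_{j,2r_j}$. The constants $K$, $\gamma_*$ and $n_0$ depend only on $M$ and $\delta$.

**Algorithm 1 (Tilted method of moments).**

1. *Pilot.* Let $\tilde m_l$ be the average of $H_l$ over the first sample. Among distributions on $[-M,M]$, let $\lambda$ minimize
$$\max_{1\le l\le\log n}\frac{|m_l(\lambda)-\tilde m_l|}{\sqrt{l!}\,e^{2M\sqrt l}} .$$
Let $j_0$ be the first $j\ge1$ with $h_j(\lambda)\le\epsilon\sqrt{(2j)!}\,e^{K\sqrt{j+1}}$. Move the origin to the mean of the zeros of $\pi_{j_0}(\lambda)$.
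2. *Tilt.* Form $G_j$ from $\lambda$, and put $\tau_j=\epsilon v_j$. Let $\hat L_j(q)$ be the average of $(G_jq)^\circ$ over the second sample.
3. *Order.* Let $\hat k$ be the first $j\in[1,\log n]$ for which
$$\hat\gamma_j:=\inf_{\deg q\le j}\frac{\hat L_j(q^2)}{\tau_j\langle q^2\rangle_j}\le\gamma_* ,$$
where $q$ ranges over nonzero real polynomials. Set $j=\hat k$.
4. *Denoise.* Let $\bar b$ be the point of $[-2M_0,2M_0]$ closest to $b_{j-1}(\hat L_j)$. Put $\beta=\min\{M_0,\ \tau_j/(r_jh_{j-1}(\hat L_j))\}$. Among the quadratures $Q^b$ of $\hat L_j$ with $|b-\bar b|\le\beta$, let $\hat Q$ have the largest resolution. If $j=1$, take $b=\bar b$.
5. *Untilt.* Return $\hat Q/G_j$, normalized to mass one.

If $n<n_0$, or if a step cannot be carried out, return $\delta_0$.

The data enter only through $O(\log^3n)$ empirical moments. For $n<n_0$ both theorems hold by enlarging $C$, because $\chi(\delta_0,\nu)\le C$. We therefore assume that $n$ is large.

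### 4.2 Accuracy of the individual steps

From now on, $\pi_l$ and $h_l$ without an argument refer to $\nu$. Put $t_l=h_l/(\epsilon\sqrt{(2l)!})$.

**Lemma 3 (Pilot).** *With probability at least $1-\delta/2$, the first sample has the following properties.*

- *(a) For every polynomial $F$, the average of $F^\circ$ over the second sample estimates $\nu(F)$ with conditional expected error at most $4\epsilon\|F\|$.*
- *(b) Let $\mu$ be a positive measure on $J$ with $|(\mu-\nu)(F)|\le B\epsilon\|F\|$ for all entire $F$, where $B\epsilon\le\frac12$. Then $\chi(\mu/\mu(1),\nu)\le(3B+6)\epsilon$. Conversely, $|(\mu-\nu)(F)|\le2(\chi(\mu,\nu)+\epsilon)\|F\|$ for every $\mu\in\mathcal P_\infty$ and every polynomial $F$.*
- *(c) $t_{j_0-1}\ge e^{-C\sqrt{j_0}}$, $t_{j_0}\le e^{C\sqrt{j_0}}$, and the zeros of $\pi_{j_0-1}$ sum to $O(1)$.*

Condition on such a first sample, and define $\gamma_j=\inf_{\deg q\le j}\nu(q^2)/(\tau_j\langle q^2\rangle_j)$.

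**Lemma 4 (Order).** *Fix any constant $C_0\ge1$, and take $\gamma_*$ large enough. With probability at least $1-\delta/2$, the order $j=\hat k$ is defined and the following hold. Write $L=G_j\nu$, $\xi=\hat L_j-L$, $\tau=\tau_j$ and $r=r_j$.*

- *(a) $|\xi(q)|\le T\tau\langle q\rangle_j$ for $\deg q\le2j$, where $T\le C$.*
- *(b) $T\tau\langle q^2\rangle_j\le L(q^2)/3$ for real $q$ with $\deg q<j$.*
- *(c) $\gamma_{j-1}\ge C_0$, $h_{j-1}\ge c\tau/j$ and $h_j\le C\tau$.*
- *(d) $|\pi_{j-1}(z)|\asymp|z|^{j-1}$ for $|z|\ge r/2$.*

By (c), $\nu$ has at least $j$ support points, so $j\le k$.

Call a monic polynomial $P$ of degree $j$ with zeros in $J$ *regular* if $|P(z)|\asymp|z\,\pi_{j-1}(z)|$ for $|z|\ge\rho_0$. Here $\rho_0\ge15M_0$ is a large constant depending on $M$. By (d), a regular $P$ satisfies $|P(z)|\asymp|z|^j$ for $|z|\ge r/2$. (If $r/2<\rho_0$, then $j$ is bounded and this is trivial.)

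**Lemma 5 (Quadrature).** *On the event of Lemma 4, $\hat Q$ is a positive $j$-atomic measure on $[-5M_0,5M_0]$ with a regular node polynomial. It satisfies $|(\hat Q-L)(q)|\le C\tau\langle q\rangle_j$ for $\deg q<2j$. If $j\ge2$, then $\operatorname{res}(\hat Q)\ge c\tau/j^3$.*

### 4.3 Proof of Theorem 1

We work on the events of Lemmas 3 and 4. Let $m=2j$, take $G$ and $R$ from Proposition 1, and put $S=GR$.

The estimate $\hat\nu$ need not lie within $\chi$-distance $C\epsilon$ of $\nu$. We will correct all but its top eight moments to obtain a $j$-atomic distribution that does. We then show that the correction costs less in $W_1$ than an undetectable change of the last moment.

**Step 1: a reference quadrature.** Let $Q_0$ be the $j$-point Gauss quadrature of $\nu/R$, with node polynomial $P_0$. Since $R\asymp1$,
$$\nu(P_0^2)\asymp(\nu/R)(P_0^2)\le Ch_j\le C\tau .$$
By Lemma 1, $P_0$ is regular. Apply (2) with $f=RF$, using Proposition 1(d) with $l=m$. Then apply (2) with $f=Sq$, integrating over $|z|=2r$. This gives
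$$
|(\nu-RQ_0)(F)|\le C\epsilon\|F\|,\qquad |(L-SQ_0)(q)|\le C\tau\langle q\rangle_j .\tag{6}
$$

**Step 2: comparison with the estimate.** Put $Q_1=\hat Q/S$, with node polynomial $P_1$. Then $\hat\nu$ is the normalization of $RQ_1$. By (6) and Lemma 5, Lemma 2 applies to $\hat Q-SQ_0$ with $P=P_0P_1$ and $\rho=2r$. Testing against $f/S$ gives
$$
|(Q_1-Q_0)(f)|\le C\tau\langle f\rangle_{j,r}\tag{7}
$$
for $f$ analytic on $|z|\le r$. A second application of Lemma 2 shows that the numerator $A$ of $Q_1-Q_0$ satisfies $|A|\le C\tau/r$ on $|z|\le r/2$.

**Step 3: bounded order.** Let $j_2$ be a large constant, fixed in Step 5, and suppose $j<j_2$. Then $\tau\le C\epsilon$, and $\langle RF\rangle_{j,r}\le C\|F\|$ by (5). Hence (6) and (7) give $|(RQ_1-\nu)(F)|\le C\epsilon\|F\|$. By Lemma 3(b), $\chi(\hat\nu,\nu)\le C\epsilon$. Since $\hat\nu\in\mathcal P_k$, we get $W_1(\hat\nu,\nu)\le\omega_k(\nu,C\epsilon)$.

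Now assume $j\ge j_2$. The constants below do not depend on $j_2$.

**Step 4: two undetectable alternatives.** Write $A=A^\flat+A^\sharp$, where $A^\flat$ consists of the terms of degree less than $8$. Cauchy's estimate gives
$$|A^\flat|\le C\tau/r\ \text{ on }|z|\le r,\qquad |A^\sharp|\le C\tau r^{-9}\le C\tau j^{-9/2}\ \text{ on }|z|\le\rho_0 .$$
Put $\eta=c_1\tau j^{-4}$, with $c_1$ a small constant. Since $\operatorname{res}(Q_1)\ge c\tau/j^3$, Proposition 3 applies to $Q_1$ with $\rho=\rho_0$ and each of
$$
s_2=\frac{-A^\sharp}{P_0P_1},\qquad s_3=\frac{\eta-A^\sharp}{P_0P_1}.
$$
It produces measures $Q_2,Q_3$ near $Q_1$, with regular node polynomials $P_2,P_3$.

Fix $i\in\{2,3\}$, and put $A_2=A^\flat$ and $A_3=A^\flat+\eta$. The Stieltjes transform of $Q_i-Q_0$ is $A_i/(P_0P_1)+O(z^{-m-1})$. Thus, for $\deg q<m$,
$$
(Q_i-Q_0)(q)=\frac1{2\pi\mathrm i}\oint_{|z|=r}\frac{qA_i}{P_0P_1}\,dz .
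$$
This vanishes if $\deg q<m-8$, and it is always at most $C\tau\langle q\rangle_{j,r}$ in modulus.

List the zeros of $P_0P_i$ in any order, and let $D_l$ be the monic polynomial formed from the first $l$ of them. For $l\ge m-8$ we have $|D_l(z)|\asymp|z|^l$ on $|z|\ge r$. Newton's interpolation formula and Proposition 1(d) give
$$
|(Q_i-Q_0)(RF)|=\Big|\sum_{l=m-8}^{m-1}(Q_i-Q_0)(D_l)\,(RF)[D_{l+1}]\Big|
\le C\sum_{l=m-8}^{m-1}\tau r^{l-m}\,\frac{r^{m-l}\|F\|}{v_j}\le C\epsilon\|F\| .
$$
Combine this with (6) and Lemma 3(b). The measure $RQ_i$ has mass $1+O(\epsilon)$, and its normalization $\mu_i\in\mathcal P_k$ satisfies $\chi(\mu_i,\nu)\le C_1\epsilon$. We may take $C_1\ge2$. Put $\omega=\omega_k(\nu,C_1\epsilon)$.

**Step 5: the correction is cheap.** Translating $\nu$ by $\epsilon$ gives $\chi^2\le e^{\epsilon^2}-1$, by joint convexity of $\chi^2$. Hence $\omega\ge\epsilon$.

The Stieltjes transform of $Q_3-Q_2$ is $\eta z^{-m}+O(z^{-m-1})$, so its numerator is the constant $\eta$. Multiplication by $R$ or $1/R$ is bounded for $\|\cdot\|_{\rm BL}$. By Proposition 2,
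$$
c\,\Phi\eta\le\|RQ_3-RQ_2\|_{\rm BL}\le W_1(\mu_3,\mu_2)+C\epsilon\le C\omega .
$$
On the other hand, Propositions 2 and 3 give
$$
W_1(\hat\nu,\mu_2)\le C\|Q_1-Q_2\|_{\rm BL}\le C\Phi\tau j^{-9/2}\le Cj^{-1/2}\,\omega .
$$
Choose $j_2$ so that the right side is at most $\omega$. Then $W_1(\hat\nu,\nu)\le W_1(\hat\nu,\mu_2)+W_1(\mu_2,\nu)\le2\omega$. ∎

### 4.4 Proof of Theorem 2

By (6) and Lemma 3(b), the normalization of $RQ_0$ is $\hat k$-atomic and lies within $\chi$-distance $C\epsilon$ of $\nu$. This proves the first inequality.

Now let $\mu$ have fewer than $j=\hat k$ atoms, with node polynomial $q$. Put $F=G_{j-1}q^2$, so that $\mu(F)=0$. Proposition 1(b) and Cauchy's estimate give $\|F\|\le Cv_{j-1}\langle q^2\rangle_{j-1}$. By Lemma 3(b),
$$
2(\chi(\mu,\nu)+\epsilon)\|F\|\ge\nu(F)\ge c\,\gamma_{j-1}\tau_{j-1}\langle q^2\rangle_{j-1}\ge cC_0\,\epsilon\|F\| .
$$
The constant $c$ depends only on $M$. For $C_0$ large we get $\chi(\mu,\nu)>\epsilon\ge n^{-1/2}$, which proves the second inequality. The third is trivial. ∎

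## 5 Lower bounds

### 5.1 The two-point bound

**Proposition 5.** *For every $\nu\in\mathcal P_k$ there is a $\mu\in\mathcal P_k$ such that every estimator, under $\nu$ or under $\mu$, has error at least $\frac12\omega_k(\nu,n^{-1/2})$ with probability at least $1/6$.*

*Proof.* Let $\mu$ attain the modulus. The $\chi^2$-divergence between the $n$-fold products is at most $e-1$, so their total variation distance is at most $\frac12\sqrt{e-1}<\frac23$. Apply Le Cam's method. ∎

### 5.2 Proof of Theorem 3

We build $D$ clusters whose least estimable parameters are nearly orthogonal and equally costly. Write points as $(x,y)\in\mathbb R\times\mathbb R^{d-1}$. Fix a large integer $D$ and distinct $y_1,\dots,y_D$ of norm less than $\frac12$. Let $\nu_0$ be uniform on the points $(0,y_l)$. Equip finite combinations of derivatives of point masses with the Hilbert norm $\|v\|^2=\int(v*\phi)^2/(\nu_0*\phi)$, and complete.

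**Nearly orthogonal directions.** For $\mathbf q\in(\mathbb N\cup\{\infty\})^D$, let $\mathcal T_{\mathbf q}$ be the closed span, over all $l$, of
$$\partial_x^a\delta_{(0,y_l)}\quad(a<2q_l)\qquad\text{and}\qquad\nabla_y\partial_x^a\delta_{(0,y_l)}\quad(a<q_l).$$
Choose polynomials $E_l(y)$ with $E_l(y_{l'})=\mathbf 1\{l=l'\}$ and $\nabla E_l(y_{l'})=0$ for all $l'$. For finite $q_l$, testing against $x^{2q_l-1}E_l(y)$ extracts a fixed multiple of the coefficient of $\partial_x^{2q_l-1}\delta_{(0,y_l)}$. This functional is continuous and does not depend on the other entries of $\mathbf q$. Let $g_l$ be its Riesz representer in $\mathcal T_{\mathbf q}$, normalized to unit length. It is orthogonal to $\nu_0$, so it has total mass zero.

Start with all $q_l=\infty$, and make them finite one at a time. As $q_l\to\infty$, the vectors $g_1,\dots,g_{l-1}$ converge to their previous values, because the subspaces increase to the previous space. The vectors $g_l$ obtained for different $q_l$ are orthonormal, since each is orthogonal to the preceding subspace. They therefore converge weakly to zero. So we can choose finite $q_l\ge2$ such that the Gram matrix of $g_1,\dots,g_D$ has its spectrum in $(\frac12,\frac32)$.

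**Equal costs.** Let $k=\sum_lq_l$. For small $s_l>0$, let
$$\nu_*=\frac1D\sum_{l=1}^D\frac1{q_l}\sum_{i=1}^{q_l}\delta_{(is_l,\,y_l)} .$$
Consider the span of the point masses at these atoms and their gradients. It has a basis consisting of divided differences in $x$ at the doubled nodes of each cluster, and $y$-derivatives of divided differences at the single nodes. As the $s_l$ tend to zero, this basis converges to multiples of the basis of $\mathcal T_{\mathbf q}$. Its Gram matrix, computed with $\nu_*$ in place of $\nu_0$, also converges. We identify the two spaces through these coordinates.

Let $|v|$ be the supremum of $v(\psi)$ over 1-Lipschitz $C^1$ functions $\psi$ with $\psi(0)=0$. By scaling, the top divided difference of cluster $l$ has $|v|$ equal to a constant times $s_l^{-(2q_l-2)}$. Every other basis vector of that cluster has $|v|=O(s_l^{-(2q_l-3)})$. The costs of the top differences of different clusters add, because the clusters are small compared with the distances between them.

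Hence the $s_l$ can be chosen, as functions of $\Gamma\to\infty$, so that $|v|/\Gamma\to\sum_l|\langle v,g_l\rangle|$ uniformly on bounded sets. Fix a large $\Gamma$, and let $e_1,\dots,e_D$ be the basis dual to $g_1,\dots,g_D$ within their span. In the norm associated with $\nu_*$,
$$
|v|\le2\Gamma\sqrt D\,\|v\|,\qquad \Big\|\sum_l t_le_l\Big\|\le2\|t\|_2,\qquad\Big|\sum_l t_le_l\Big|\ge\frac\Gamma2\|t\|_1 .\tag{8}
$$

**Conclusion.** The $k$-atomic model is regular at $\nu_*$. Parametrize it locally as $\nu_v$, where $v$ is a tangent vector of mass zero. For $v,v'=O(n^{-1/2})$,
$$\chi(\nu_{v'},\nu_v)=\|v-v'\|+o(n^{-1/2}),\qquad W_1(\nu_v,\nu_{v'})=|v-v'|+o(n^{-1/2}).$$
For the second formula, both sides equal to first order the weighted displacement of the atoms plus the cost of the change in weights.

By compactness, identifiability and regularity, every $k$-atomic alternative within $\chi$-distance $C/\sqrt n$ of $\nu_v$ is some $\nu_{v'}$ with $v'=O(n^{-1/2})$. So (8) gives $\omega_k(\nu_v,C/\sqrt n)\le3C\Gamma\sqrt{D/n}$ for large $n$.

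Take $v=\frac1{12\sqrt n}\sum_l\sigma_le_l$, where $\sigma$ ranges over a subset of $\{0,1\}^D$ of size at least $e^{D/8}$ with pairwise Hamming distances at least $D/4$. The pairwise Kullback–Leibler divergences of the samples are at most $D/36+o(1)$. The pairwise $W_1$ distances are at least $(1-o(1))\Gamma D/(96\sqrt n)$. By Fano's inequality [Tsy09], for $D\ge32$, some hypothesis incurs error at least $\Gamma D/(200\sqrt n)$ with probability at least $\frac12$. It remains to take $D>(600C^2)^2$. ∎

## 6 Extensions and discussion

Theorem 1 has several limitations. The variance is known, and the constant depends on $M$ and $\delta$. We have not tried to make this constant practical.

The benchmark is variational rather than a closed formula. Its alternatives may leave $[-M,M]$, so it treats $M$ as a loose bound and not as an exact constraint to be exploited at the endpoints.

We do not know whether the dependence on $M$ can be removed for subgaussian mixing distributions. We also do not know what should replace the two-point modulus in multiple dimensions.

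## 7 Proofs

### 7.1 Proof of Proposition 1

Let $N_l=\min\{\|z^lH\|:H\text{ entire},\ H(0)=1\}$. The minimizer is unique and has real coefficients. Use (5), the maximum principle on $|z|=\sqrt l$, and the competitor $H=1$. This gives
$$
|\log(N_l/\sqrt{l!})|\le C\sqrt{l+1}.\tag{9}
$$

**The central disc is negligible.** Let $\varrho\le\sqrt l/2$. The same argument gives
$$\varrho^l\max_{|z|\le\varrho}|H|\le2^{-l}e^{(\sqrt l+M_0)^2/2}\|z^lH\|\le\tfrac12\|z^lH\|$$
for $l\ge l_0(M)$, since $\sqrt e<2$. As $\int W=1$, it follows that for $0\le i\le l$,
$$
\|z^iH\|\le2\varrho^{i-l}\|z^lH\|,\qquad\|z^lH\|\le2\,\big\|z^lH\,\mathbf 1_{\{|z|\ge\varrho\}}\big\| .\tag{10}
$$
Together with (9) for small $l$, this shows that $N_{l+1}\ge c\sqrt{l+1}\,N_l$.

**Dilation.** Let $H$ attain $N_l$, and let $\mathbb E$ denote expectation under the density proportional to $|z^lH|^2W$. For $s>0$,
$$W((1+s)z)/W(z)\le\exp\big(-2s|z|^2+2sM_0|z|\big)\le\exp\big(-s|z|^2+sM_0^2\big).$$
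Comparing $H$ with $H(z/(1+s))$ and changing variables gives
$$
1\le N_l^{-2}\,\|z^lH(z/(1+s))\|^2\le e^{s(2l+2+M_0^2)}\,\mathbb E\,e^{-s|z|^2}.\tag{11}
$$
Hence $\mathbb E[(1-e^{-s|z|^2})/s]\le2l+2+M_0^2$. Letting $s\downarrow0$ gives $\mathbb E|z|^2\le2l+2+M_0^2$. Therefore $N_{l+1}\asymp\sqrt{l+1}\,N_l$.

**Proof of (a) and (b).** For $l\ge1$, take $s=1/l$ in (11). The dilated function has norm at most $CN_l$. Write $H=\sum_ia_iz^i$. Cauchy's estimate on $|z|=\sqrt{l+i}$ and (5) give $\|a_iz^{l+i}\|\le e^{C\sqrt{l+i}}N_l$. Since
$$\sum_{i>l^3}(1+1/l)^{-i}e^{C\sqrt{l+i}}\le C,$$
we may truncate the dilated function at degree $l^3$. Hence $v_j\asymp N_{2j}$, which proves (a). Part (b) follows from (10) when $j\ge j_1$, provided that $4r\le\sqrt m/2$.

For $j<j_1$, take $R=1$. All claims then follow from (5), with constants depending on $j_1$. So let $j\ge j_1$, and put $l_*=m-8$ and $r_*=\sqrt{l_*}/2$.

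**Construction of $R$.** By (10), every entire $H$ with $\|z^{l_*}H\|<\infty$ satisfies
$$|H(0)|\le2\,\big\|z^{l_*}H\,\mathbf 1_{\{|z|\ge r_*\}}\big\|/N_{l_*}.$$
By the Riesz representation theorem, there is a complex measure $\sigma$ on $\{|z|\ge r_*\}$ with
$$
\int H\,d\sigma=H(0)\ \text{ for all such }H,\qquad\int|f|\,d|\sigma|\le\frac{2\|z^{l_*}f\|}{N_{l_*}}\ \text{ for all measurable }f.\tag{12}
$$
After symmetrizing under complex conjugation, the function
$$
R(w)=\int\frac z{z-w}\,\sigma(dz),\qquad|w|<r_*,
$$
is analytic and real on the real axis, with $R(0)=1$.

**Proof of (c).** The polynomial $z(G(z)-G(w))/(z-w)$ vanishes at $z=0$. Applying (12) to it and to $G$ gives
$$
G(w)R(w)-1=w\int\frac{G(z)}{z-w}\,\sigma(dz).
$$
By (10) and (12), $\int|G|\,d|\sigma|\le Cr_*^{-8}N_m/N_{l_*}\le C$. Hence $|GR-1|\le\frac12$ on a disc $|w|\le c\sqrt m$, and $R$ has no zeros there.

On that disc, (5), (9) and (12) give $|R|\le e^{C\sqrt m}$. The Borel–Carathéodory inequality now gives $|\log R(w)|\le C|w|$ on the disc of half the radius. Choose $c_0$ so that this smaller disc contains $|w|\le2r$ and $4r\le r_*$. Then choose $j_1$ so large that $c_0\sqrt{j_1}\ge24M_0$ and $2j_1-8\ge l_0$.

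**Proof of (d).** Assume $\|F\|<\infty$, and suppose first that the zeros $w_i$ of $P$ are simple. Write
$$\frac{F(z)}{P(z)}=\sum_i\frac{F(w_i)}{P'(w_i)(z-w_i)}+H(z),$$
where $H$ is entire. Since $\deg P\ge l_*+1$, we have $\|z^{l_*+1}H\|<\infty$, and so $\int zH\,d\sigma=0$. Therefore
$$
(RF)[P]=\int\frac{zF(z)}{P(z)}\,\sigma(dz).
$$
By continuity, this identity also holds for multiple zeros. By (12), its modulus is at most $2Br_*^{\,l_*-l}\|F\|/N_{l_*}$. Finally, $N_{l_*}\asymp r^{-8}v_j$ and $r_*\asymp r$. ∎

### 7.2 Proofs of Propositions 2–4

*Proof of Proposition 2.* List the atoms of $Q'$ and $Q''$ together as $z_1\le\dots\le z_{2j}$. The recursion for divided differences gives
$$
f[z_1,\dots,z_{2j}]=\sum_{i=1}^{2j-1}(-1)^{i+1}\kappa_i\,f[z_i,z_{i+1}].
$$
Here $\kappa_i$ is a sum of products of $2j-2$ factors $1/(z_b-z_a)$, each with $b\ge a+2$. Such $z_a$ and $z_b$ belong to different atoms of $Q$. Their distance is therefore within a factor $1\pm1/(5j)$ of the distance between those atoms.

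Let $\Phi$ be the value of $\sum_i\kappa_i$ at the doubled atoms of $Q$. Then $\sum_i\kappa_i\asymp\Phi$. The upper bound follows from (3) with $f=A\psi$. For the lower bound, choose $\psi$ with slopes of alternating sign and constant size. ∎

*Proof of Proposition 3.* We move $Q_t=\sum_iw_i(t)\delta_{x_i(t)}$, starting from $Q_0=Q$. Let $P_t$ be its node polynomial, and let $A_t$ be the polynomial part of $sP_t^2$. Define the motion by
$$
w_i\dot x_i=\frac{A_t(x_i)}{P_t'(x_i)^2},\qquad
\dot w_i=\frac{A_t'(x_i)-2A_t(x_i)\sum_{l\ne i}(x_i-x_l)^{-1}}{P_t'(x_i)^2}.
$$
By partial fractions, the time derivative of the Stieltjes transform of $Q_t$ is $A_t/P_t^2=s+O(z^{-2j-1})$.

Consider the region where each atom has moved by at most $d_i/(10j)$ and each weight has changed by at most a factor $2$. There the total displacement is at most $M_0$, so $|P_t|\asymp|P|$ on $|z|\ge\rho$. Also $|P_t'(x_i(t))|\asymp|P'(x_i(0))|$. Cauchy's formula on $|z|=\rho$ gives $|A_t|+|A_t'|\le C\eta$ on $J$. Hence
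$$|\dot x_i|\le\frac{C\eta\,d_i}{\operatorname{res}(Q)},\qquad\frac{|\dot w_i|}{w_i}\le\frac{Cj\eta}{\operatorname{res}(Q)} .$$
For small $c$, the solution stays in this region until time $1$. Take $Q'$ to be its value at that time. The numerator of $Q'-Q$ is the polynomial part of $s$ times the two node polynomials, and Cauchy's formula bounds it in the same way. ∎

*Proof of Proposition 4.* Let $Y=\{y_l\}$ be the set of zeros of $\pi_{j-1}$. By the three-term recurrence, the atoms of $Q^b$ are the solutions of $\Lambda(x)=b$, where
$$\Lambda(x)=x-\sum_l\frac{c_l}{x-y_l},\qquad c_l>0 .$$
By (1), $w_iP'(x_i)^2=h_{j-1}\Lambda'(x_i)$. By interlacing, $d_i\ge\operatorname{dist}(x_i,Y)$.

Let $E=\{x\notin Y:\Lambda'(x)\operatorname{dist}(x,Y)\le\kappa\}$. It suffices to show that $\int_E\Lambda'\le40j^2\kappa$. Indeed, for $\kappa=\beta/(40j^2)$ the set $\Lambda(E)$ then has measure at most $\beta$, and any $b$ outside it will do.

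Cover $\mathbb R\setminus Y$ by $2(j-1)$ intervals, on each of which the nearest point $y\in Y$ is fixed and lies on one side. On one such interval, put $t=|x-y|$. The term $1$ of $\Lambda'$ contributes at most $\kappa$, because $t\le\kappa$ on $E$.

For the term $c_l/(x-y_l)^2$, put $e=|y-y_l|$, so that $\max(t,e/2)\le|x-y_l|\le t+e$. There are two cases.

- Points of $E$ with $t\le e$ satisfy $t\le4\kappa e^2/c_l$, and the term is at most $4c_l/e^2$ there. They contribute at most $16\kappa$.
- Points of $E$ with $t>e$ satisfy $t\ge c_l/(4\kappa)$, and the term is at most $c_l/t^2$ there. They contribute at most $4\kappa$.

The total is at most $2(j-1)(1+20(j-1))\kappa\le40j^2\kappa$. ∎

### 7.3 Proofs for Section 4

*Proof of Lemma 3.* We use the original coordinates, except in the last sentence. We have $\operatorname{Var}\tilde m_l\le\epsilon^2l!\,e^{2M\sqrt l}$ and $\sum_{l\ge1}e^{-2M\sqrt l}\le\frac12$. By Chebyshev's inequality, with probability at least $1-\delta/2$,
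$$
|m_l(\lambda)-m_l(\nu)|\le2\delta^{-1/2}\epsilon\sqrt{l!}\,e^{2M\sqrt l}\qquad\text{for all }l\ge1.\tag{13}
$$
For $l>\log n$, this follows from the trivial bound $2M^l$.

Use the expansion $f_\nu/\phi=\sum_lm_l(\nu)H_l/l!$, and bound each moment difference by the geometric mean of (13) and $2M^l$. Since $\phi/f_\nu\le e^{M|x|+M^2/2}$,
$$
|f_\lambda/f_\nu-1|\le C\sqrt\epsilon\,e^{M|x|}\sum_lC^l(l!)^{-1/4}e^{|x|\sqrt l}\le C\sqrt\epsilon\,e^{x^2/100}.
$$
This is at most $\frac12$ on $\Omega=\{|x|\le3\sqrt{\log n}\}$. For large $n$ we also have
$$
\int_{\Omega^c}\frac{\phi(x-y)^2}{\min(f_\lambda,f_\nu)}\,dx\le\epsilon^2\qquad\text{for all }|y|\le13M .\tag{14}
$$

For (a), split $g=F^\circ$ into its restrictions to $\Omega$ and $\Omega^c$. By (5), the first part has standard error at most $\sqrt2\,\epsilon\|F\|$. By Cauchy–Schwarz and (14), the second has expected error at most $2\int_{\Omega^c}|g|f_\nu\le2\epsilon\|F\|$.

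For (b), by (5) the hypothesis gives $\int(f_\mu-f_\nu)^2/f_\lambda\le B^2\epsilon^2$. Taking $F=1$ gives $\frac12\le\mu(1)\le\frac32$. By (14), $\int(f_\mu-f_\nu)^2/f_\nu\le(2B^2+9)\epsilon^2$. Normalizing $\mu$ costs at most a factor $4$ in this bound. The converse follows by exchanging $f_\lambda$ and $f_\nu$ in the denominators.

For (c), let $P$ be monic of degree $l$ with zeros in $[-M,M]$. By (4) and (13),
$$|(\lambda-\nu)(P)|\le C\epsilon\sqrt{l!}\,e^{3M\sqrt l}.$$
Taking $P=\pi_{j_0}(\lambda)^2$ gives the bound on $t_{j_0}$. For $a,b<j_0$, use the definition of $j_0$ and the inequality $(a+b)!^2\le(2a)!\,(2b)!$. The orthonormal polynomials of $\lambda$ then satisfy
$$|(\lambda-\nu)(p_ap_b)|\le Ce^{(3M-K/2)(\sqrt{a+1}+\sqrt{b+1})}.$$
For large $K$, these bounds sum to at most $\frac12$. Hence $\frac12\lambda(q^2)\le\nu(q^2)\le\frac32\lambda(q^2)$ for $\deg q<j_0$. This gives the bound on $t_{j_0-1}$, and shows that Lemma 1(3) applies to $q=\pi_{j_0-1}(\lambda)$ with $B=3$. After the shift of the origin, the zeros of this $q$ sum to $-b_{j_0-1}(\lambda)=O(1)$. ∎

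*Proof of Lemma 4.* Until $\gamma_*$ is chosen, $c$ and $C$ depend only on $M$. Put $\xi_j=\hat L_j-G_j\nu$ and
$$T_j=\tau_j^{-1}\sum_{l\le2j}(2r_j)^{2j-l}|\xi_j(z^l)| .$$
Cauchy's estimate gives $|\xi_j(q)|\le T_j\tau_j\langle q\rangle_j$ for $\deg q\le2j$. Lemma 3(a) and Proposition 1(b) give $\mathbb ET_j\le C$. Since $G_j\asymp1$ on $I$,
$$
c\gamma_j-T_j\le\hat\gamma_j\le C\gamma_j+T_j .\tag{15}
$$

For $\deg q\le j$, the maximum principle and Proposition 1(a) give
$$
\tau_{j+1}\langle z^2q^2\rangle_{j+1}\ge c(j+1)\,\tau_j\langle q^2\rangle_j,\qquad
\tau_{j+1}\langle q^2\rangle_{j+1}\le C\tau_j\langle q^2\rangle_j .\tag{16}
$$
For the first inequality we used $(r_j/r_{j+1})^{2j}\ge1/e$. It implies $\gamma_{j+1}\le C\gamma_j/(j+1)$.

Let $j^*$ be the first $j$ with $\gamma_j\le1$. Since $\gamma_0=1/\epsilon$, we have $1\le j^*\le\log n$. Moreover, $\gamma_j\ge c\,4^{j^*-j}$ for $j<j^*$. Put $U=C/\delta$. By Markov's inequality, with probability at least $1-\delta/2$,
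$$T_j\le U\,2^{j^*-j}\qquad\text{for all }j\le j^* .$$

Take $\gamma_*\ge C+U$. By (15), $j:=\hat k\le j^*$. Both $T_{j-1}$ and $T_j$ are then at most $CU\sqrt{\gamma_{j-1}}$.

If $j\ge2$, then $\gamma_*<\hat\gamma_{j-1}\le C\gamma_{j-1}+CU\sqrt{\gamma_{j-1}}$. If $j=1$, then $\gamma_{j-1}=1/\epsilon$. So $\gamma_{j-1}$ exceeds any prescribed constant once $\gamma_*$ and $n_0$ are large. By (16), for $\deg q<j$,
$$T_j\tau_j\langle q^2\rangle_j\le CU\gamma_{j-1}^{-1/2}L(q^2)\le L(q^2)/3 .$$
This proves (b) with $T=T_j$. Fix such a $\gamma_*$.

If $j<j^*$, then (15) gives $c\gamma_j\le\gamma_*+CU\sqrt{\gamma_j}$. Hence $\gamma_j\le C$ and $T_j\le CU\sqrt{\gamma_j}\le C$. Both bounds are immediate if $j=j^*$. This proves (a).

A monic $q$ of degree $j-1$ has $\langle q^2\rangle_{j-1}\ge1$, so $h_{j-1}\ge\gamma_{j-1}\tau_{j-1}\ge c\tau/j$. Lemma 1(2) gives
$$
h_j\le2\gamma_j\tau\langle\pi_j^2\rangle_j\le C\tau\langle\pi_j^2\rangle_j .\tag{17}
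$$
Trivially $\langle\pi_j^2\rangle_j\le(1+M_0/2r)^{2j}\le e^{C\sqrt j}$. Thus $t_{j-1}\ge e^{-C\sqrt j}$ and $t_j\le e^{C\sqrt j}$. These are the same bounds that Lemma 3(c) gives at $j_0$. Since $t_{l+1}\le M_0^2t_l/(2l+1)$, they force $|j-j_0|\le C\sqrt j$.

The zeros of $\pi_l$ sum to $b_0+\dots+b_{l-1}$, and $|b_i|\le M_0$. By Lemma 3(c), the zeros of $\pi_{j-1}$ therefore sum to $O(\sqrt j)$. Expanding the logarithm, for $|z|\ge r/2$,
$$\big|\log|\pi_{j-1}(z)/z^{j-1}|\big|\le C\sqrt j/|z|+Cj/|z|^2\le C .$$
This proves (d). By Lemma 1(1), $\langle\pi_j^2\rangle_j\le C$, and (17) completes the proof of (c). ∎

*Proof of Lemma 5.* Write $\hat L=\hat L_j$, and put hats on its orthogonal polynomials and Jacobi data. By Lemma 4(a,b),
$$\tfrac23L(q^2)\le\hat L(q^2)\le\tfrac43L(q^2)\qquad(\deg q<j).$$
Hence the quadratures $Q^b$ are defined. Their last off-diagonal Jacobi entry is at most $\sqrt2M_0$.

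For $\deg q\le j-2$ we have $\langle uq^2\rangle_j=\langle u^2q^2\rangle_j/(2r)$. So Lemma 4(a,b) gives $|\xi(uq^2)|\le M_0L(q^2)/3$, and therefore $|\hat L(uq^2)|\le2M_0\hat L(q^2)$. Thus the leading $(j-1)\times(j-1)$ block of the Jacobi matrix has norm at most $2M_0$. Since $|b|\le3M_0$, all atoms of $\hat Q$ lie in $[-5M_0,5M_0]$.

Next, $\nu(\hat\pi_{j-1}^2)\asymp\hat h_{j-1}\asymp h_{j-1}$. By Lemma 1(3), $z\hat\pi_{j-1}$ is regular. By Lemma 1(1) applied to $\hat Q$, the node polynomial of $\hat Q$ is regular as well. Also,
$$
|\hat b_{j-1}|\,\hat h_{j-1}\le M_0L(\hat\pi_{j-1}^2)+|\xi(u\hat\pi_{j-1}^2)|\le2M_0\hat h_{j-1}+C\tau/r .
$$
It follows that $|b-\hat b_{j-1}|\,\hat h_{j-1}\le C\tau/r$. Since $|q_{2j-1}|\le2r\langle q\rangle_j$, the bound on $(\hat Q-L)(q)$ follows from (1) and Lemma 4(a).

Finally, $\hat h_{j-1}\beta\ge c\tau/j$ by Lemma 4(c), and Proposition 4 gives $\operatorname{res}(\hat Q)\ge c\tau/j^3$. ∎
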